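\documentclass[a4paper,english]{article}
\title{The CS decomposition and a sharp product inequality on disjoint sets for Hermitian determinantal processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\maketitle

\begin{abstract}
We prove that for a determinantal process with Hermitian kernel, discrete or continuous, arbitrary functions $f_i$ of the configuration in prescribed disjoint sets satisfy $\Ex\prod|f_i|\le\prod\|f_i\|_2$. The exponent $2$ is optimal. No monotonicity of the functions and no decay of the kernel is assumed. For finite sets we refine the inequality by means of the Jordan angles. Entropy subadditivity, Chernoff bounds and zero-one laws follow. We also show that if the disjoint sets may depend on the configuration, as in Reimer's inequality, then no exponent works for all numbers of events.
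\end{abstract}

\section{Introduction}

Determinantal point processes occur in random matrix theory, in the study of spanning trees, in spatial statistics and in machine learning. We refer to \cite{lyo}, \cite{lyon} for their foundations. In this paper a \emph{determinantal process} lives on a locally compact Polish space with a Radon measure, and its kernel is always a Hermitian, locally trace-class operator $K$ with $0\le K\le1$. It is called discrete if the space is finite or denumerable, with counting measure.

As in \cite{lyon} and \cite{gold}, the main work is done for the \emph{basic} process. Let $z^1,\dots,z^p$ be an orthonormal basis of a subspace $E\subset\C^N$ and put $\xi=z^1\wedge\dots\wedge z^p$. The associated process is the random subset $\phi$ of $\cN=\{1,\dots,N\}$ with law
\begin{equation}\label{basic}
P\{\phi=S\}=|\langle e_S,\xi\rangle|^2,\qquad e_S=\bigwedge_{x\in S}e_x .
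\end{equation}
Its kernel is the orthogonal projection onto $E$. The uniform spanning tree of a finite connected graph is an example.

The classical correlation inequalities for these processes concern monotone events. Lyons \cite{lyo} proved negative association: if $\fA_1,\dots,\fA_m$ are increasing events determined by pairwise disjoint sets, then
\begin{equation}\label{NA}
P\{\phi\in\fA_1\cap\dots\cap\fA_m\}\le\prod_{i=1}^mP\{\phi\in\fA_i\}.
\end{equation}
It was asked in \cite{BLPS} and \cite{lyo} whether the disjoint sets may depend on the configuration, as in the van den Berg--Kesten (BK) inequality \cite{BK}. Goldman \cite{gold} proved this for increasing events generated by single points. He reduced the case of events generated by disjoint sets to a conjectured conditional correlation inequality, which he studied further in \cite{gol}. He also proposed the CS decomposition (CSD) as a tool for such questions.

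For product measures, Reimer \cite{Re} showed that the BK inequality holds without monotonicity. We ask what remains of these inequalities for \emph{arbitrary} events of a determinantal process. Something is certainly lost. If
\begin{equation}\label{pair}
N=2,\qquad p=1,\qquad z^1=(\cos\theta,\sin\theta),
\end{equation}
then the events $\{1\in\phi\}$ and $\{2\notin\phi\}$ coincide, so nothing better than the Cauchy--Schwarz inequality holds for two sets. The CSD says that, relative to one set and its complement, every subspace $E$ is assembled from such pairs. For three or more sets there is no such normal form, and the dependence can be of very long range, as rigidity phenomena show \cite{GP}. H\"older's inequality gives only the power $1/m$ on the right of (\ref{NA}).

Our main result is that the loss is never worse than in the example (\ref{pair}).

\begin{theorem}\label{t1}
Let $\phi$ be a determinantal process with Hermitian kernel and let $J_1,\dots,J_m$ be pairwise disjoint Borel sets. For all measurable functions $f_i\ge0$,
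\begin{equation}\label{main}
\Ex\prod_{i=1}^mf_i(\phi\cap J_i)\le\prod_{i=1}^m\big(\Ex f_i(\phi\cap J_i)^2\big)^{1/2}.
\end{equation}
In particular, if $\fA_i$ is any event determined by $\phi\cap J_i$, then
\begin{equation}\label{events}
P\{\phi\in\fA_1\cap\dots\cap\fA_m\}\le\prod_{i=1}^mP\{\phi\in\fA_i\}^{1/2}.
\end{equation}
\end{theorem}

Several basic facts about independent variables therefore hold, up to a factor $2$, for functions of the sets $\phi\cap J_i$. The variance of a sum is at most twice the sum of the variances. Every Chernoff bound holds after taking its square root. The relative entropies of the marginals add up to at most twice the total relative entropy. The second Borel--Cantelli lemma holds unchanged, and an event determined by each of three disjoint sets is trivial. Tail triviality, conjectured by Lyons and proved in \cite{OO}, \cite{BQS}, \cite{lyt}, follows in a few lines. These consequences are derived in section 4.

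For a finite set $J$ in a discrete process, the CSD suggests a smaller norm than that of $L^2$. Let $u^1,\dots,u^{|J|}$ be an orthonormal basis of $\C^J$ made of eigenvectors of $K_J=(K_{xy})_{x,y\in J}$, with eigenvalues $\cos^2\theta_k$, $0\le\theta_k\le\pi/2$. The $\theta_k$ are the Jordan angles of $J$. The vectors
\begin{equation}\label{mirror}
\begin{bmatrix}u^k\cos\theta_k\\ u^k\sin\theta_k\end{bmatrix},\qquad k=1,\dots,|J|,
\end{equation}
define a basic process on two copies of $J$. Let $\psi_J\subset J$ be the set of occupied points of the first copy and $\psi'_J\subset J$ the set of vacant points of the second. For a real function $f$ on $2^J$ put
$$
\|f\|_J^2=\Ex f(\psi_J)f(\psi'_J).
$$
We shall see that this is nonnegative and that $\psi_J$ and $\psi'_J$ both have the law of $\phi\cap J$. Hence $\|f\|_J^2\le\Ex f(\phi\cap J)^2$.

\begin{theorem}\label{t2}
Let $\phi$ be a discrete determinantal process with Hermitian kernel and let $J_1,\dots,J_m$ be pairwise disjoint finite sets. For all real functions $f_i$,
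\begin{equation}\label{mainCS}
\Big|\Ex\prod_{i=1}^mf_i(\phi\cap J_i)\Big|\le\prod_{i=1}^m\|f_i\|_{J_i}.
\end{equation}
\end{theorem}

Every kernel $K_J$ and every function $f$ occur in a case of equality (Remark \ref{Req}). It is essential that the sets be prescribed. We prove in section 5 (Theorem \ref{t4}) that Reimer's inequality for $m$ events fails for determinantal processes even if its right side is raised to a positive power independent of $m$. The BK question for increasing events is not addressed here.

\begin{remark}[Earlier work]
The exponent $2$ was discovered by Carlen, Lieb and Loss for the uniform measures on the sphere \cite{CLL1} and on the symmetric group \cite{CLL2}. See \cite{BCLM}, \cite{CS} for extensions. When each $J_i$ is a single point, (\ref{main}) follows from entropic independence \cite{AJKPV}, applied to the process and to its complement. For that case Ercan \cite[Section 13]{Er} determines the admissible exponents in a class containing the homogeneous strongly Rayleigh measures. A function of one point is always monotone, and these results do not cover general functions of larger sets. For larger sets, the tools known to us besides (\ref{NA}) are concentration of Lipschitz functions \cite{PP} and covariance and mixing estimates, which depend on the sets and on the decay of the kernel \cite{PDL}.

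Inequality (\ref{main}) also has the form of Finner's inequality \cite{Fi} for $m$ observers sharing independent sources in pairs. Renou et al.\ \cite{Ren} extended that inequality to quantum sources. Determinantal processes need not arise in this way: they note that one uniform point among three does not.

We use the semigroup interpolation of \cite{CLL1}. Carlen and Lieb \cite{CL} applied it to Clifford algebras with the trace as reference state. Here the reference state is the arbitrary decomposable vector $\xi$, and the main new step is the estimate of the cross terms in Lemmas \ref{LA} and \ref{LB}.
\end{remark}

\section{The CS decomposition and the exterior algebra}

In this section and the next, $\phi$ is the basic process (\ref{basic}). Scalar products are antilinear in the first argument. Let $\cF=\bigwedge\C^N$ be the full exterior algebra, with orthonormal basis $(e_S)_{S\subset\cN}$. Let $a_x^*$ be left exterior multiplication by $e_x$ and let $a_x$ be its adjoint. Then
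$$
a_xa_y+a_ya_x=0,\qquad a_xa_y^*+a_y^*a_x=\delta_{xy}.
$$
An operator is \emph{even on $J$} if it is a linear combination of products of an even number of the operators $a_x,a_x^*$, $x\in J$. Operators \emph{odd on $J$} are defined in the same way. The even operators form a unital $*$-algebra $\cA_J$. It contains the spectral projections, hence all functions, of its Hermitian elements. The following facts are immediate.
\begin{enumerate}
\item[(a)] Elements of $\cA_J$ commute with $a_y$ and $a_y^*$ for $y\notin J$.
\item[(b)] Operators which are odd on disjoint sets anticommute.
\item[(c)] If $X\in\cA_J$, $\alpha\in\bigwedge\C^J$ and $\zeta\in\bigwedge\C^{\cN\setminus J}$, then $X(\alpha\wedge\zeta)=(X\alpha)\wedge\zeta$.
\end{enumerate}
By (c) we may regard $X\in\cA_J$ as an operator on $\bigwedge\C^J$. Its trace and its Hilbert--Schmidt norm will always be taken on that space. Put
$$
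\omega(X)=\langle\xi,X\xi\rangle .
$$
We identify a function $f$ on $2^J$ with the operator $e_S\mapsto f(S\cap J)e_S$. This operator is a polynomial in the $a_x^*a_x$, $x\in J$, so it lies in $\cA_J$, and $\omega(f)=\Ex f(\phi\cap J)$.

\subsection*{One set}

Fix $J$, with $u^k$ and $\theta_k$ as in the Introduction. For $I\subset\{1,\dots,|J|\}$ put
$$
u^I=\bigwedge_{k\in I}u^k,\qquad c_I=\prod_{k\in I}\cos\theta_k\prod_{k\notin I}\sin\theta_k .
$$
With $n_k=\sum_{x,y\in J}u^k_x\overline{u^k_y}\,a_x^*a_y$, define
$$
\varrho_J=\prod_k\big(n_k\cos\theta_k+(1-n_k)\sin\theta_k\big)\in\cA_J .
$$
Thus $\varrho_Ju^I=c_Iu^I$.

\begin{prop}\label{pCS}
For $X\in\cA_J$ and $S,T\subset J$ we have
\begin{equation}\label{reduced}
\omega(X)=\tr(\varrho_J^2X),\qquad P\{\psi_J=S,\ \psi'_J=T\}=|\langle e_S,\varrho_Je_T\rangle|^2 .
\end{equation}
Consequently $\psi_J$ and $\psi'_J$ have the law of $\phi\cap J$, and $\|f\|_J=\|\varrho_J^{1/2}f\varrho_J^{1/2}\|_{\HS}$ for real $f$.
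\end{prop}

\begin{proof}
We use the basis of $E$ given by the CSD (see \cite{pw}, \cite{gold}), which can be constructed as follows. The vectors $Ku^k$ are orthogonal, of norms $\cos\theta_k$. When $\cos\theta_k>0$, write
$$
Ku^k/\cos\theta_k=u^k\cos\theta_k+V^k .
$$
The vectors $V^k$ vanish on $J$ and are orthogonal, of norms $\sin\theta_k$. Complete the displayed vectors to an orthonormal basis of $E$. The added vectors are orthogonal to all $Ku^k$, hence to all $u^k$. So they vanish on $J$ and are orthogonal to the $V^k$. Expanding the exterior product of this basis gives
$$
\xi=\sum_Iu^I\wedge\zeta_I ,
$$
where the $\zeta_I\in\bigwedge\C^{\cN\setminus J}$ are orthogonal, of norms $c_I$. With (c), this gives the first formula.

Let $U$ be the unitary matrix with columns $u^k$, and let $\varepsilon(I)$ be the sign of the shuffle $(I,I^c)$. Both sides of the second formula vanish unless $|S|=|T|$. In that case the relevant coefficient of the exterior product of the vectors (\ref{mirror}) is
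$$
\sum_{|I|=|S|}\varepsilon(I)\,c_I\det U_{S,I}\det U_{T^c,I^c}.
$$
Jacobi's identity gives $\det U_{T^c,I^c}=\varepsilon(T)\varepsilon(I)\det U\;\overline{\det U_{T,I}}$. So the sum has the same modulus as $\langle e_S,\varrho_Je_T\rangle$.

Summing the second formula over $S$ or over $T$ identifies the marginals. Summing it against $f(S)f(T)$ gives $\|f\|_J^2=\tr(\varrho_Jf\varrho_Jf)$.
\end{proof}

\subsection*{Several sets}

In the CSD of a projection, the off-diagonal block has singular values $\cos\theta_k\sin\theta_k$. With several sets the off-diagonal blocks cannot be diagonalized simultaneously. The next lemma shows that the same numbers still control them, once they are paired with the blocks of a second contraction. The first step of the proof is the usual Cauchy--Schwarz bound for block Schur products (compare \cite{Li}).

\begin{lemma}\label{LA}
Let $M=(M_{ij})$ and $\Pi=(\Pi_{ij})$ be Hermitian operators on finite-dimensional orthogonal sums $\bigoplus_i\cU_i$ and $\bigoplus_i\cH_i$, with $0\le M\le1$ and $0\le\Pi\le1$. Put
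$$
A_i=(M_{ii}-M_{ii}^2)^{1/2},\qquad B_i=(\Pi_{ii}-\Pi_{ii}^2)^{1/2}.
$$
Then for all $w_i\in\cU_i\otimes\cH_i$,
\begin{equation}\label{eA}
\sum_{i\ne j}\langle w_i,(M_{ij}\otimes\Pi_{ij})w_j\rangle\le\sum_i\langle w_i,(A_i\otimes B_i)w_i\rangle .
\end{equation}
\end{lemma}

\begin{proof}
The diagonal blocks of $M^2\le M$ and $\Pi^2\le\Pi$ give
$$
\sum_{j\ne i}M_{ji}^*M_{ji}\le A_i^2,\qquad\sum_{i\ne j}\Pi_{ij}^*\Pi_{ij}\le B_j^2 .
$$
Let $T$ be the Hermitian operator on $\bigoplus_i\cU_i\otimes\cH_i$ whose quadratic form is the left side of (\ref{eA}). For $\epsilon>0$ put
$$
A=\bigoplus_i(A_i+\epsilon)\otimes1,\qquad B=\bigoplus_i1\otimes(B_i+\epsilon).
$$
For all vectors $g=(g_i)$ and $w=(w_i)$,
$$
|\langle g,Tw\rangle|\le\sum_{i\ne j}\|(M_{ji}\otimes1)g_i\|\,\|(1\otimes\Pi_{ij})w_j\|\le\|Ag\|\,\|Bw\| .
$$
Hence $\|A^{-1}TB^{-1}\|\le1$. The operators $A$ and $B$ commute. With $G=A^{1/2}B^{-1/2}$ we therefore have
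$$
(AB)^{-1/2}\,T\,(AB)^{-1/2}=G\,(A^{-1}TB^{-1})\,G^{-1}.
$$
The left side is Hermitian and the right side has spectral radius at most $1$. Thus $T\le AB$, and we let $\epsilon\to0$.
\end{proof}

In our application the second contraction comes from anticommutation.

\begin{lemma}\label{LB}
Let $J_1,\dots,J_m$ be pairwise disjoint and put $M=1-K$. For $x\in J_i$ let $Y_x(s)=\sum_{r>0}e^{-rs}Y_{x,r}$ be a finite sum in which each $Y_{x,r}$ is odd on $J_i$. Then, as operators on $\cF$,
\begin{equation}\label{eB}
\begin{split}
\sum_{i\ne j}&\sum_{x\in J_i,\,y\in J_j}M_{xy}Y_x(0)^*Y_y(0)\\
&\le\sum_i\sum_{x,y\in J_i}\int_0^\infty\big[M_{xy}Y'_x(s)^*Y'_y(s)+K_{xy}Y_y(s)Y_x(s)^*\big]\,ds .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eta\in\cF$ and put
$$
h_x(s)=Y_x(s)\eta\ \oplus\ \overline{Y_x(s)^*\eta}\ \in\cF\oplus\cF,
$$
where the bar denotes conjugation of the coordinates. Let $\Pi$ be the projection onto the first summand. Then
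\begin{equation}\label{hh}
\begin{split}
\langle h_x(s),\Pi h_y(t)\rangle&=\langle\eta,Y_x(s)^*Y_y(t)\eta\rangle,\\
\langle h_x(s),(1-\Pi)h_y(t)\rangle&=\langle\eta,Y_y(t)Y_x(s)^*\eta\rangle .
\end{split}
\end{equation}
By (b), these two numbers add up to zero when $x$ and $y$ belong to different sets $J_i$. Therefore the spaces
$$
\cH_i=\mathrm{span}\{h_x(s):x\in J_i,\ s\ge0\}
$$
are mutually orthogonal. We apply Lemma \ref{LA} to the compressions of $M$ to $\bigoplus_i\C^{J_i}$ and of $\Pi$ to $\bigoplus_i\cH_i$. Put
$$
w_i(s)=\sum_{x\in J_i}e_x\otimes h_x(s),
$$
$$
C_i=(M_{ii}\otimes\Pi_{ii})^{1/2},\qquad S_i=\big((1-M_{ii})\otimes(1-\Pi_{ii})\big)^{1/2}.
$$
The operators $C_i$ and $S_i$ commute, and $C_iS_i=A_i\otimes B_i$. By (\ref{hh}), the quadratic form of the left side of (\ref{eB}) at $\eta$ is the left side of (\ref{eA}) at $(w_i(0))$. It is therefore at most
\begin{align*}
\sum_i\langle w_i(0),C_iS_iw_i(0)\rangle&=-2\sum_i\mathrm{Re}\int_0^\infty\langle C_iw_i'(s),S_iw_i(s)\rangle\,ds\\
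&\le\sum_i\int_0^\infty\big(\|C_iw'_i(s)\|^2+\|S_iw_i(s)\|^2\big)\,ds .
\end{align*}
By (\ref{hh}) again, the last expression is the quadratic form of the right side of (\ref{eB}) at $\eta$.
\end{proof}

\section{The product inequality for the basic determinantal process}

The method of \cite{CLL1} requires a semigroup which preserves the reference measure and the functions of each $J_i$. We obtain a substitute by enlarging the functions on $2^{J_i}$ to the algebra $\cA_{J_i}$.

Complete $z^1,\dots,z^p$ to an orthonormal basis $z^1,\dots,z^N$ of $\C^N$. Then $K_{xy}=\sum_{k\le p}z^k_x\overline{z^k_y}$, and $M=1-K$ is given by the same sum over $k>p$. Put
$$
b_k=\sum_xz^k_x\,a_x^*\quad(k\le p),\qquad b_k=\sum_x\overline{z^k_x}\,a_x\quad(k>p).
$$
We have $b_k\xi=0$ for all $k$. For an operator $X$ on $\cF$ define
\begin{equation}\label{gen}
\cL X=\sum_kb_k^*Xb_k-\tfrac12(\Delta X+X\Delta),\qquad\Delta=\sum_kb_k^*b_k .
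\end{equation}
This generator has Lindblad's form \cite{Lin}. On even operators it generates the standard quasi-free relaxation towards $\xi$. We verify the properties that we need. For Hermitian $X$ write $\partial_xX=[X,a_x]$, so that $(\partial_xX)^*=[a_x^*,X]$.

\begin{lemma}\label{LC}
The following properties hold.
\begin{enumerate}
\item For $t\ge0$, the map $e^{t\cL}$ fixes the identity and preserves positivity.
\item For every $X$ we have $\omega(\cL X)=0$, and $e^{t\cL}X\to\omega(X)1$ as $t\to\infty$.
\item $\cL(\cA_J)\subset\cA_J$ for every $J\subset\cN$.
\item For Hermitian $X$ and $Y$, the operator $\Gamma(X,Y)=\cL(XY)-(\cL X)Y-X\cL Y$ equals
\begin{equation}\label{gamma}
\sum_{x,y}\big[M_{xy}(\partial_xX)^*\,\partial_yY+K_{xy}\,\partial_yX\,(\partial_xY)^*\big].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1. Clearly $\cL1=0$. The first term of (\ref{gen}) is a positive map, and the second generates the positive maps $X\mapsto e^{-t\Delta/2}Xe^{-t\Delta/2}$. The Lie product formula gives the claim.

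2. The first assertion follows from $b_k\xi=0$. The vector $\bigwedge_{k\in I}z^k$ is an eigenvector of $\Delta$ with eigenvalue $|I\triangle\{1,\dots,p\}|$, and each $b_k$ either kills it or lowers this eigenvalue by one. Hence $[\Delta,b_k]=-b_k$, which gives $\cL\Delta=-\Delta$. Moreover $Q\le\Delta\le N$, where $Q$ is the projection onto $\xi^\perp$.

For a unit vector $\eta$, the functional $\omega_t(X)=\langle\eta,(e^{t\cL}X)\eta\rangle$ is positive and unital, and $\omega_t(Q)\le Ne^{-t}$. The operator $X_0=X-\omega(X)1$ satisfies $X_0=QX_0+(1-Q)X_0Q$. So $\omega_t(X_0)\to0$ by the Cauchy--Schwarz inequality.

3. We have $2\cL X=\sum_k(b_k^*[X,b_k]+[b_k^*,X]b_k)$, that is,
$$
2\cL X=\sum_{x,y}\Big(M_{xy}\big(a_x^*[X,a_y]+[a_x^*,X]a_y\big)+K_{xy}\big(a_y[X,a_x^*]+[a_y,X]a_x^*\big)\Big).
$$
Let $X\in\cA_J$. The terms with $x,y\in J$ lie in $\cA_J$, and those with $x,y\notin J$ vanish by (a). If $x\notin J$ and $y\in J$, then $K_{xy}=-M_{xy}$ and the term equals
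$$
M_{xy}\big(a_x^*[X,a_y]+[X,a_y]a_x^*\big).
$$
This is zero by (b). The case $x\in J$, $y\notin J$ is the same.

4. Direct expansion gives $\Gamma(X,Y)=\sum_k[b_k^*,X][Y,b_k]$. Substituting the definition of the $b_k$ gives (\ref{gamma}).
\end{proof}

\begin{theorem}\label{t3}
Let $J_1,\dots,J_m\subset\cN$ be pairwise disjoint and let $F_i\in\cA_{J_i}$ be positive semidefinite. Then
\begin{equation}\label{op}
\omega(F_1\cdots F_m)\le\prod_{i=1}^m\omega(F_i^2)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
By continuity we may assume that the $F_i$ are positive definite. Put
$$
O_i(t)=\big(e^{t\cL}F_i^2\big)^{1/2},\qquad O(t)=O_1(t)\cdots O_m(t).
$$
By Lemma \ref{LC}, $O_i(t)$ is a positive definite element of $\cA_{J_i}$ which depends smoothly on $t$. The factors of $O(t)$ commute. The function $\omega(O(t))$ starts at the left side of (\ref{op}) and converges to the right side. Since $\omega(\cL O)=0$, it is enough to prove the operator inequality
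\begin{equation}\label{super}
\dot O\ge\cL O .
\end{equation}
Fix $t$ and put
$$
R_i=O_i^{-1/2}(\dot O_i-\cL O_i)O_i^{-1/2},\qquad Y_x=O_i^{-1/2}(\partial_xO_i)O_i^{-1/2}\quad(x\in J_i).
$$
The operator $Y_x$ is odd on $J_i$, and $\partial_xO_i=0$ for $x\notin J_i$.

\emph{The cross terms.} By (a), (\ref{gamma}) and induction on $m$,
$$
\cL O=\sum_i(\cL O_i)\prod_{l\ne i}O_l+\sum_{i<j}\Gamma(O_i,O_j)\prod_{l\ne i,j}O_l .
$$
In $\Gamma(O_i,O_j)$, the first term of (\ref{gamma}) runs over $x\in J_i$, $y\in J_j$. The second runs over $y\in J_i$, $x\in J_j$. By (b) and $K_{xy}=-M_{xy}$, the second term equals $M_{xy}(\partial_xO_j)^*\partial_yO_i$. It follows that
\begin{equation}\label{diff}
O^{-1/2}(\dot O-\cL O)O^{-1/2}=\sum_iR_i-\sum_{i\ne j}\ \sum_{x\in J_i,\,y\in J_j}M_{xy}Y_x^*Y_y .
\end{equation}

\emph{The diagonal terms.} From $\dot O_iO_i+O_i\dot O_i=\cL(O_i^2)$ and (\ref{gamma}) we get
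\begin{equation}\label{syl}
R_iO_i+O_iR_i=\sum_{x,y\in J_i}\big[M_{xy}Y_x^*O_iY_y+K_{xy}Y_yO_iY_x^*\big].
\end{equation}
Since $O_i$ is positive definite, this equation determines $R_i$. Let $Q_\lambda$ be the spectral projections of $O_i$, and write
$$
Y_x=\sum_{r>0}Y_{x,r},\qquad Y_{x,r}=\sum_{\lambda/\lambda'=r}Q_\lambda Y_xQ_{\lambda'} .
$$
Each $Y_{x,r}$ is odd on $J_i$, and
$$
O_iY_{x,r}=rY_{x,r}O_i,\qquad O_iY_{x,r}^*=r^{-1}Y_{x,r}^*O_i .
$$
Both $Z=Y_{x,r}^*Y_{y,r'}$ and $Z=Y_{y,r'}Y_{x,r}^*$ therefore satisfy $ZO_i+O_iZ=\frac{r+r'}{r}ZO_i$. Moreover
$$
Y_{x,r}^*O_iY_{y,r'}=r'\,Y_{x,r}^*Y_{y,r'}O_i,\qquad Y_{y,r'}O_iY_{x,r}^*=r^{-1}Y_{y,r'}Y_{x,r}^*O_i .
$$
So the solution of (\ref{syl}) is
$$
R_i=\sum_{x,y\in J_i}\sum_{r,r'}\Big[M_{xy}\frac{rr'}{r+r'}Y_{x,r}^*Y_{y,r'}+K_{xy}\frac1{r+r'}Y_{y,r'}Y_{x,r}^*\Big].
$$
With $Y_x(s)=\sum_re^{-rs}Y_{x,r}$, the sum $\sum_iR_i$ is exactly the right side of (\ref{eB}). Lemma \ref{LB} shows that (\ref{diff}) is positive semidefinite. This proves (\ref{super}).
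\end{proof}

Taking for $F_i$ the function $f_i$ gives Theorem \ref{t1} for basic processes. The freedom to use other operators gives the refinement.

\begin{proof}[Proof of Theorem \ref{t2}]
Let $J=\bigcup_iJ_i$. The kernel of the basic process (\ref{mirror}), restricted to the first copy of $J$, is $K_J$. So we may assume that $\phi$ is basic.

Let $X_i\in\cA_{J_i}$ be arbitrary and put $X=X_1\cdots X_m$. The polar decomposition and the Cauchy--Schwarz inequality give $|\omega(X)|^2\le\omega(|X|)\,\omega(|X^*|)$. By (a), $|X|=\prod_i|X_i|$ and $|X^*|=\prod_i|X_i^*|$. Theorem \ref{t3} then yields
\begin{equation}\label{polar}
|\omega(X_1\cdots X_m)|\le\prod_i\big(\omega(X_i^*X_i)\,\omega(X_iX_i^*)\big)^{1/4}.
\end{equation}

We now use the tensor power trick. Take $n$ independent copies of $\phi$. Together they form a basic process, whose exterior algebra is $\cF^{\otimes n}$ and whose functional is $\omega_n=\omega^{\otimes n}$. An even operator of one copy acts on the corresponding tensor factor only. Hence $\cA_{J_i}^{\otimes n}$ consists of operators which are even on the union of the $n$ copies of $J_i$.

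The operator $\varrho_{J_i}^{\otimes n}$ has at most $(n+1)^{|J_i|}$ distinct eigenvalues $c$. Denote its spectral projections by $Q_c$. Then $f_i^{\otimes n}$ is the sum of the operators $X_i=Q_cf_i^{\otimes n}Q_{c'}$. By Proposition \ref{pCS}, each of them satisfies
\begin{align*}
\big(\omega_n(X_i^*X_i)\,\omega_n(X_iX_i^*)\big)^{1/4}&=\sqrt{cc'}\,\|X_i\|_{\HS}\\
&=\big\|Q_c\big(\varrho_{J_i}^{1/2}f_i\varrho_{J_i}^{1/2}\big)^{\otimes n}Q_{c'}\big\|_{\HS}\le\|f_i\|_{J_i}^n .
\end{align*}
Expanding the product and applying (\ref{polar}) to each term, we obtain
$$
|\omega(f_1\cdots f_m)|^n=\big|\omega_n\big(f_1^{\otimes n}\cdots f_m^{\otimes n}\big)\big|\le(n+1)^{2|J|}\prod_i\|f_i\|_{J_i}^n .
$$
Take $n$-th roots and let $n\to\infty$.
\end{proof}

\begin{remark}\label{Req}
Given $K_J$ and $f$, consider the process (\ref{mirror}), with $f$ on the first copy and $T\mapsto f(J\setminus T)$ on the second. Exchanging the two copies exchanges sines and cosines, so both functions have norm $\|f\|_J$. Thus (\ref{mainCS}) is an equality.

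If all the Jordan angles of $J$ are $0$ or $\pi/2$, then $\varrho_J$ is a projection of rank one and $\|f\|_J=|\Ex f(\phi\cap J)|$. In that case (\ref{mainCS}) loses nothing on the set $J$.
\end{remark}

\section{The product inequality for general determinantal processes}

We use Goldman's transference principle \cite{golP} in the following form \cite[Theorem 3.4 and Lemma 3.5]{lyon}. Let $\phi$ be a determinantal process and let $B_1,\dots,B_n$ be pairwise disjoint relatively compact Borel sets. Then there are a discrete determinantal process $\tilde\phi$ and pairwise disjoint sets $\tilde B_1,\dots,\tilde B_n$ such that the vectors $(|\phi\cap B_l|)_l$ and $(|\tilde\phi\cap\tilde B_l|)_l$ have the same law.

\begin{proof}[Proof of Theorem \ref{t1}]
By monotone convergence we may assume that the $f_i$ are bounded. Inequality (\ref{main}) is preserved when the $f_i$ converge in probability and remain uniformly bounded.

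For a discrete process and finite sets, (\ref{main}) follows from Theorem \ref{t2}. For a discrete process and infinite sets, approximate $f_i$ by its conditional expectations given the configuration in increasing finite subsets of $J_i$.

In general, the $\sigma$-field of $\phi\cap J_i$ is generated by the counts in relatively compact Borel subsets of $J_i$. So $f_i$ can be approximated in the same way by functions of the counts in finitely many pairwise disjoint such subsets. For these functions the transference principle reduces (\ref{main}) to the discrete case.
\end{proof}

In the corollaries below, $\phi$ is any determinantal process with Hermitian kernel. We first determine all the admissible exponents.

\begin{corollary}\label{c1}
Let $m\ge2$ and $p_1,\dots,p_m\in[1,\infty]$. The inequality
$$
\Ex\prod_if_i(\phi\cap J_i)\le\prod_i\|f_i(\phi\cap J_i)\|_{p_i}
$$
holds for all $\phi$, all pairwise disjoint $J_i$ and all $f_i\ge0$ if and only if $1/p_i+1/p_j\le1$ for all $i\ne j$.
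\end{corollary}

\begin{proof}
Necessity follows from the example (\ref{pair}). If all $p_i\ge2$, sufficiency follows from Theorem \ref{t1}. Otherwise we may assume that $1/p_1=w>1/2$ and that $1/p_j=1-w$ for $j\ge2$. The case $w=1$ is trivial. If $w<1$, put $g_i=f_i^{p_i}$ and write
$$
\prod_if_i=g_1^{2w-1}\Big(\prod_ig_i^{1/2}\Big)^{2-2w}.
$$
Now apply H\"older's inequality and Theorem \ref{t1}.
\end{proof}

The next statement allows some overlap. It applies, for example, to sums of arbitrary functions of translates of a bounded window along a lattice.

\begin{corollary}\label{c2}
Suppose that $J_1,\dots,J_m$ can be divided into $\kappa$ families, each consisting of pairwise disjoint sets. Let $X_i=f_i(\phi\cap J_i)$ be real, centred and square integrable. Put $\Sigma=\sum_iX_i$ and $v=\sum_i\Var X_i$. Then $\Var\Sigma\le2\kappa v$, and for $s>0$,
\begin{equation}\label{chernoff}
P\{\Sigma\ge s\}\le\Big(\inf_{t\ge0}e^{-ts}\prod_i\Ex e^{tX_i}\Big)^{1/(2\kappa)}.
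\end{equation}
In particular, if $|X_i|\le b$ for all $i$, then
$$
P\{\Sigma\ge s\}\le\exp\Big(-\frac{s^2}{4\kappa(v+bs/3)}\Big).
$$
\end{corollary}

\begin{proof}
Apply H\"older's inequality across the families and Theorem \ref{t1} within each of them. This gives
$$
\Ex e^{t\Sigma/(2\kappa)}\le\prod_i\big(\Ex e^{tX_i}\big)^{1/(2\kappa)}.
$$
Markov's inequality gives (\ref{chernoff}), and the usual proof of Bernstein's inequality bounds its right side. For bounded $X_i$, comparing the terms of order $t^2$ gives the variance bound. The general case follows by approximation in $L^2$.
\end{proof}

Let $\mu$ be the law of $\phi$. For a law $\nu$ on configurations, let $\nu_J$ be its marginal in $J$. We write $H(\cdot|\cdot)$ for relative entropy. The next result is the dual form of Theorem \ref{t1}, in the sense of \cite{CC}.

\begin{corollary}\label{c3}
For every law $\nu$ and all pairwise disjoint $J_1,\dots,J_m$,
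\begin{equation}\label{entropy}
\sum_iH(\nu_{J_i}|\mu_{J_i})\le2H(\nu|\mu).
\end{equation}
If $\mu$ and $\nu$ are stationary on $\mathbb R^d$ or $\mathbb Z^d$ and $h_n=n^{-d}H(\nu_{[0,n)^d}|\mu_{[0,n)^d})$, then
$$
\liminf_{n\to\infty}h_n\ge\tfrac12\sup_kh_k .
$$
In particular this lower limit is positive unless $\nu=\mu$.
\end{corollary}

\begin{proof}
Let $g_i$ be a bounded function of the configuration in $J_i$. The variational formula for relative entropy and Theorem \ref{t1} give
$$
\tfrac12\sum_i\int g_i\,d\nu\le H(\nu|\mu)+\log\int\prod_ie^{g_i/2}d\mu\le H(\nu|\mu)+\tfrac12\sum_i\log\int e^{g_i}d\mu .
$$
Optimizing over the $g_i$ proves (\ref{entropy}). For the second assertion, apply (\ref{entropy}) to the process restricted to $[0,n)^d$ and to $\lfloor n/k\rfloor^d$ disjoint cubes of side $k$.
\end{proof}

\begin{corollary}\label{c4}
The following zero-one laws hold.
\begin{enumerate}
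\item If the events $\fA_1,\fA_2,\dots$ are determined by pairwise disjoint sets and $\sum_i\mu(\fA_i)=\infty$, then almost surely infinitely many of them occur.
\item If an event is determined, up to null sets, by each of three pairwise disjoint sets, then its probability is $0$ or $1$.
\item \textup{(\cite{OO}, \cite{BQS}, \cite{lyt})} The tail $\sigma$-field of $\phi$ is trivial.
\end{enumerate}
\end{corollary}

\begin{proof}
By (\ref{events}), $\mu(\bigcap_{i\ge n}\fA_i^c)\le\prod_{i\ge n}(1-\mu(\fA_i))^{1/2}=0$ for every $n$. This proves item 1. In item 2, (\ref{events}) reads $\mu(\fA)\le\mu(\fA)^{3/2}$.

Let $\fA$ be a tail event. We can choose successively compact sets $B_1\subset B_2\subset B_3$ so that $\fA$ is arbitrarily close in measure to events determined by $B_1$, by $B_2\setminus B_1$ and by $B_3\setminus B_2$. Hence again $\mu(\fA)\le\mu(\fA)^{3/2}$.
\end{proof}

Item 2 is false for two sets, by (\ref{pair}) or by the number rigidity of the Ginibre process \cite{GP}.

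\section{Disjoint occurrence of arbitrary events}

The events of \cite{gold} that are generated by disjoint sets are unions of events $\{J_i\subset\phi\}$ with pairwise disjoint $J_i$. For such a union, the BK inequality bounds the probability that several of its constituents occur in terms of the probability that at least one does. Here is a bound of this kind for arbitrary constituents.

\begin{corollary}\label{c5}
Let $\fA_1,\dots,\fA_m$ be events determined by pairwise disjoint sets, and let $Z$ be the number of them which occur. Suppose that $P\{Z=0\}=e^{-\Lambda}$ with $0<\Lambda<\infty$. Then
$$
\Ex s^Z\le e^{(s^2-1)\Lambda}\quad(s\ge1),\qquad P\{Z\ge2k\}\le e^{-\Lambda}\Big(\frac{e\Lambda}k\Big)^k\quad(k\ge\Lambda).
$$
\end{corollary}

\begin{proof}
Theorem \ref{t1} gives, for every $s\ge0$,
$$
\Ex s^Z\le\prod_i\big(1+(s^2-1)\mu(\fA_i)\big)^{1/2}\le e^{(s^2-1)\Ex Z/2}.
$$
The choice $s=0$ shows that $\Ex Z\le2\Lambda$, and the first bound follows. The second is Markov's inequality with $s^2=k/\Lambda$.
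\end{proof}

The first bound is the generating function of twice a Poisson variable of mean $\Lambda$. It is attained in the limit by $n$ independent copies of (\ref{pair}) with $\cos^2\theta=\Lambda/n$.

We now let the sets depend on the configuration. Call $W\subset\cN$ a \emph{witness} of $\fA\subset2^{\cN}$ in $S$ if every $S'$ with $S'\cap W=S\cap W$ belongs to $\fA$. Let $\fA^{(m)}$ be the set of configurations in which $\fA$ has $m$ pairwise disjoint witnesses. For a product measure, Reimer's inequality gives $\mu(\fA^{(m)})\le\mu(\fA)^m$, and (\ref{events}) might suggest the bound $\mu(\fA)^{m/2}$ for determinantal processes. In fact there need be no decay in $m$ at all.

\begin{theorem}\label{t4}
For every $m\ge2$ and $\epsilon>0$ there are a basic determinantal process $\phi$ and an event $\fA$ such that
$$
P\{\phi\in\fA\}\le\tfrac12+\epsilon,\qquad P\{\phi\in\fA^{(m)}\}\ge\tfrac12-\epsilon .
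$$
\end{theorem}

\begin{proof}
We use a random family of witnesses, in the manner of Talagrand \cite{Ta}. Take $n$ independent copies of (\ref{pair}) with $\theta=\pi/4$, on the pairs $\{x^+,x^-\}$, $x=1,\dots,n$. Say that $x$ is \emph{open} in a configuration $S$ if $x^+\in S$ or $x^-\notin S$. In $\phi$, the indices are open independently with probability $1/2$. If $x$ is open in $\phi$, then each of $\{x^+\}$ and $\{x^-\}$ is a witness of this fact.

Put $k=\lceil n^{3/5}\rceil$ and choose $2^k$ independent uniform elements of $\{1,\dots,n\}^k$, independently of $\phi$. Call such a tuple open if all its entries are open. Let $\fA$ be the event that some tuple is open. Suppose that $m$ tuples are open in $\phi$ and that no index appears in three of them. Then $\phi\in\fA^{(m)}$: give $x^+$ to the first tuple containing $x$, and $x^-$ to the second.

Condition on $\phi$, and let $\ell$ be the number of open indices. The number of open tuples is binomial with mean $(2\ell/n)^k$. As $n\to\infty$, this mean tends to $0$ uniformly for $\ell\le n/2-n^{9/20}$, and to $\infty$ uniformly for $\ell\ge n/2+n^{9/20}$. The remaining values of $\ell$ have probability tending to $0$.

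Given which tuples are open, their entries are independent and uniform among the open indices. For $\ell\ge n/2$, the probability that three of the first $m$ open tuples share an index is thus at most $\binom m3k^3/\ell^2$, which tends to $0$.

Let $\mathfrak M$ be the event $\{\ell>n/2\}$. We have shown that
$$
P\{\phi\in\fA\setminus\mathfrak M\}+P\{\phi\in\mathfrak M\setminus\fA^{(m)}\},
$$
averaged over the choice of the tuples, tends to $0$. Since $P\{\phi\in\mathfrak M\}\to1/2$, some choice of the tuples has the required properties when $n$ is large.
\end{proof}

\section{Extensions and concluding remarks}

Theorem \ref{t1} does not extend to non-Hermitian kernels. Let $L$ be the matrix of a cyclic permutation of three points. The process with kernel $L(1+L)^{-1}$ is empty or full, with probability $1/2$ each, and it violates (\ref{events}).

There are two natural extensions which we have not proved. The first is to strongly Rayleigh measures \cite{BBL}, for which we have no substitute for the algebras $\cA_J$. The second is the sharp form for overlapping sets. By analogy with the sphere and the symmetric group \cite{BCLM}, \cite{CS}, one may ask whether
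$$
\sum_iw_iH(\nu_{J_i}|\mu_{J_i})\le H(\nu|\mu)
$$
whenever $w_i\ge0$ and, for every pair of points, the sets $J_i$ meeting that pair have total weight at most $1$. For disjoint sets this is the dual form of Corollary \ref{c1}. For overlapping sets the operators $O_i(t)$ no longer commute, and our argument does not apply.

\end{document}
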